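# Unrestricted MIDAS with Stationary Predictors: Root-T Inference up to a Near-Sharp Threshold in J + log m

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrestricted MIDAS regression on $J$ predictors, each sampled $m$ times per period, has about $mJ$ coefficients and only $T$ observations. We show that inference on linear functionals of these coefficients is governed by $J+\log m$ rather than by $mJ$. We assume that the predictors are covariance stationary at the high frequency and that the data mix geometrically across periods. We also assume bounded moments of some order above four for the outcome and for all standardized linear combinations of the predictors. If $J+\log m=o(T/\log^4T)$, every linear functional has an asymptotically and uniformly valid confidence interval whose length is of the order of the classical least-squares standard error. The lag profile need not be smooth or sparse, the predictor dynamics are unknown, and the design may be arbitrarily ill-conditioned. Conversely, if $(J+\log m)/T\to\infty$, some functionals have no such interval. Known eigenvalue bounds reduce the effective dimension to $J$, and dropping high-frequency stationarity raises it to $mJ$.

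**Keywords:** mixed-frequency data; linear functionals; dense high-dimensional regression; Toeplitz covariance; minimax inference.

**JEL classification:** C12; C13; C22; C55.

## 1 Introduction

Daily and intraday indicators are routinely used to explain monthly and quarterly outcomes. Mixed-data sampling (MIDAS) regressions accommodate them by parameterizing the lag weights (Ghysels et al., 2007). Unrestricted MIDAS (U-MIDAS) leaves every weight free (Foroni et al., 2015). The quantities reported in applications are usually linear summaries of the weights, such as the cumulative effect of a predictor or the effect of news arriving late in the quarter.

The difficulty is the number of lags. Zhou, Chan and Zhu (2026) study these summaries for a fixed number of predictors that are increments of a Brownian motion with drift. They state asymptotic normality of least squares when $m=o(T/\log T)$. For larger $m$ they use a spline penalty, and their bound on its bias relies on smoothness of the lag profile. Their applications, however, involve many predictors, several of them persistent and strongly collinear. This raises a basic question: how many predictors and lags can $T$ observations support when neither the lag profile nor the predictor dynamics is known?

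This paper answers the question up to a factor $\log^4T$. Call a confidence interval a *root-$T$ interval* if it is asymptotically valid, uniformly over the model, and its length has the order of the textbook least-squares standard error. Under the mixing and moment conditions of Assumption 1, and with one period of lags, the effective dimension is as follows.

| Information about the predictors | Effective dimension |
|---|---|
| Stationary from period to period only | $mJ$ |
| Covariance stationary at the high frequency | $J+\log m$ |
| In addition, eigenvalues known to lie in a fixed positive range containing $[1/2,3/2]$ | $J$ |

In each row, all functionals have root-$T$ intervals if the effective dimension is $o(T/\log^4T)$. Some functionals have none if its ratio to $T$ diverges. The middle row is the main result. It permits nearly $T$ predictors and, simultaneously, a nearly exponential number of unrestricted lags of each.

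The argument starts from the fact that least squares uses one window of lags per period to estimate the design covariance. Under stationarity, every shifted window has the same covariance. These windows overlap heavily, but we show that their whitened Gram matrix is a bounded transformation of a block-diagonal matrix with $4m$ blocks, each of effective dimension at most $4J$. The size of the blocks accounts for $J$, and a union bound over them accounts for $\log m$. A short recursion then removes the bias caused by inverting this matrix.

The results relate to several literatures. The debiased sparse-group LASSO of Babii et al. (2021) gives inference in MIDAS regressions. It assumes sparse coefficients, sparse rows of the precision matrix and a lower eigenvalue bound. For independent data with dense coefficients, Bradic et al. (2022) obtain the parametric rate when the relevant row of the precision matrix is known or sparse, and Lu (2026) studies optimal rates when the dimension is proportional to the sample size. Closest in spirit is Chen and Zhang (2023), who use independent unlabeled observations. With bounded eigenvalues and a dense precision row, their normal limit needs a total sample larger than the square of the dimension. Even if our $mT$ windows were independent, this would require $T\gg mJ^2$.

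High-frequency autocovariances have long been used in mixed-frequency autoregressions (Chen and Zadrozny, 1998). Bounds for covariance matrices of lags appear in Xiao and Wu (2012), Basu and Michailidis (2015), Djehiche et al. (2021) and Ziemann (2022). The bound proved here is relative to the true covariance, involves no spectral constants, needs few moments and is additive in $J$ and $\log m$.

Several of our tools are borrowed. Lemma 2 adapts the method of Oliveira (2016). Removing inversion bias with independent subsamples is related to Robins et al. (2008) and Kong and Valiant (2018), and cross-fitting follows Chernozhukov et al. (2018). The Gaussian lower bounds use mixture arguments of the kind found in Cai and Guo (2017) and Bradic et al. (2022).

Section 2 presents the estimator and its asymptotic theory. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the appendices.

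## 2 U-MIDAS with Unknown Predictor Dynamics

### 2.1 The Model and Its Linear Functionals

Let $x_i\in\mathbb R^J$, $i\in\mathbb Z$, be the high-frequency predictors. Period $t$ consists of the dates $(t-1)m+1,\dots,tm$, and we observe
$$D_t=(y_t,x_{(t-1)m+1},\dots,x_{tm}),\qquad t=1,\dots,T.$$
The regression uses $q$ lags, where $1\le q\le\tau m$ and $\tau$ is a fixed integer. Write $X_i=(1,x_i^\top,\dots,x_{i-q+1}^\top)^\top$ for the window ending at date $i$. The U-MIDAS regression is the linear projection
$$y_t=\beta^\top X_{tm}+u_t,\qquad \beta=\Gamma^{-1}\mathbb E[X_{tm}y_t],\qquad \Gamma=\mathbb E[X_{tm}X_{tm}^\top],$$
where $\Gamma$ is nonsingular. For a given $\psi\ne0$, the target is $\theta=\psi^\top\beta$. Define
$$\omega^2=\psi^\top\Gamma^{-1}\psi,\qquad z_i=\psi^\top\Gamma^{-1}X_i/\omega .$$
The integers $m,J,q$, the vector $\psi$ and the law of the data may all change with $T$. We write $|\cdot|$ for Euclidean length and $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$.

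**Assumption 1.** *The following hold for fixed constants $r>4$ and $\kappa\ge1$.*

*(a) The process $\{x_i\}$ is covariance stationary.*

*(b) The process $\{D_t\}$ is strictly stationary. Its strong mixing and absolute regularity coefficients satisfy $\alpha_D(k)\le\kappa e^{-k/\kappa}$ and $\beta_D(k)\le\kappa J^\kappa e^{-k/\kappa}$.*

*(c) $\|y_t\|_r\le\kappa$, and $\|\xi\|_r\le\kappa\|\xi\|_2$ for every affine function $\xi$ of finitely many $x_i$.*

Dependence is measured in periods, so adjacent high-frequency observations may be almost perfectly correlated. Admissible predictors include Brownian increments and the levels of stationary Ornstein–Uhlenbeck processes whose canonical correlations decay at a fixed geometric rate. For the latter, the condition number of $\Gamma$ diverges with $m$. A seasonal cycle of $s$ observations is accommodated by stacking, which replaces $(J,m)$ by $(sJ,m/s)$ when $s$ divides $m$ and $q$.

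The errors may be heteroskedastic and serially correlated, they may affect future predictors, and the conditional mean need not be linear. On the other hand, the moment and mixing conditions are stronger than those that Zhou, Chan and Zhu (2026) place on their errors. In their model the slopes in $\beta$ are the bin averages of the lag-weight function, so $\theta$ is their functional whenever the weighting function is constant on bins.

Formally, a *root-$T$ interval* has limiting coverage at least $0.95$ and length $O_P(\omega/\sqrt T)$ along every sequence of laws in the model. This length cannot be improved in order for any design. To see this, let $u_t$ be i.i.d. standard normal and independent of the predictors, and compare
$$y_t=u_t\qquad\text{with}\qquad y_t=u_t+\frac{z_{tm}}{4\sqrt T}.\tag{1}$$
The two values of $\theta$ differ by $\omega/(4\sqrt T)$. The Kullback–Leibler divergence between the samples is at most $1/32$, so their total variation distance is at most $1/8$.

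### 2.2 Sliding-Window Estimation and Asymptotic Theory

Let $\chi_i=\cos(\pi i/(2m))$ for $|i|\le m$ and $\chi_i=0$ otherwise, so that $\sum_i\chi_i^2=m$. For a block $B$ of $n$ consecutive periods, put
$$\widehat\Gamma(B)=\frac1{nm}\sum_{t\in B}\sum_{|i|<m}\chi_i^2X_{tm+i}X_{tm+i}^\top,\qquad \widehat\gamma(B)=\frac1n\sum_{t\in B}X_{tm}y_t .$$
The matrix $\widehat\Gamma(B)$ weights all shifted windows equally, apart from a taper at the two ends of the block.

The natural estimator is $\psi^\top\widehat\Gamma(B)^{-1}\widehat\gamma(B')$ for separated blocks $B,B'$. Inversion introduces a second-order term of size up to $\omega J/n$, which matters once $J$ reaches $\sqrt T$. The following procedure removes it.

Set $\ell=\lceil\log^2T\rceil$, $n=\lfloor T/\ell\rfloor$ and $L=\lceil\log T\rceil$. Fill the sample with as many blocks of $n$ periods as possible, leaving gaps of $\ell$ periods between them and at both ends. Label the first $2L+1$ blocks $A_1,B_1,\dots,A_L,B_L,A_{L+1}$. Group the others into $K$ pairs $(I_k,I_k')$, discarding one if necessary. Then $K\to\infty$ and $2nK/T\to1$.

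Starting from $b_0=0$, compute
$$b_l=b_{l-1}+\widehat\Gamma(A_l)^{-1}\{\psi-\widehat\Gamma(B_l)b_{l-1}\},\qquad l=1,\dots,L,\tag{2}$$
using a pseudoinverse if a matrix is singular. For each remaining block $I$, take one more step:
$$b(I)=b_L+\widehat\Gamma(A_{L+1})^{-1}\{\psi-\widehat\Gamma(I)b_L\}.$$
These vectors are MIDAS weights that depend only on the predictors and on $\psi$. Define
$$\widehat\theta_k=\frac{b(I_k)^\top\widehat\gamma(I_k')+b(I_k')^\top\widehat\gamma(I_k)}2,\qquad \widehat\theta=\frac1K\sum_{k}\widehat\theta_k,\qquad \widehat s^{\,2}=\frac{\sum_k(\widehat\theta_k-\widehat\theta)^2}{K(K-1)},$$
and let $\widehat\omega^2=|\psi^\top b_L|$. The asymptotic variance is determined by
$$\zeta_t=z_{tm}y_t-\frac1m\sum_{|i|<m}\chi_i^2z_{tm+i}\,\beta^\top X_{tm+i},\qquad V=\sum_{t\in\mathbb Z}\operatorname{Cov}(\zeta_0,\zeta_t).\tag{3}$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $J+\log m=o(T/\log^4T)$. Along every sequence of such laws and of vectors $\psi\neq0$:*

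1. *$V$ is bounded by a constant depending only on $(r,\kappa,\tau)$, and $T\widehat s^{\,2}/\omega^2=V+o_P(1)$. If $V\to V_\infty$, then*
$$\sqrt T(\widehat\theta-\theta)/\omega\xrightarrow{d}\mathcal N(0,V_\infty).$$
2. *For any fixed $\eta>0$, the interval $\widehat\theta\pm1.96\max\{\widehat s,\ \eta\widehat\omega/\sqrt T\}$ is a root-$T$ interval.*

Appendix A contains the proof. The constant $\eta$ only guards against a vanishing variance. The theorem covers individual lag coefficients as well as cumulative and timing effects. It does not require that $\beta$ be consistently estimable.

### 2.3 The Role of Regularization

Prior information can help in two ways. Information about the eigenvalues of the design removes every restriction on $m$.

**Proposition 1.** *Suppose that Assumption 1 holds and that $2\lambda I\preceq\Gamma\preceq\kappa\lambda I$ for a known $\lambda>0$. Before inverting each $\widehat\Gamma(A_l)$, raise its eigenvalues below $\lambda$ to $\lambda$. Then the conclusions of Theorem 1 hold whenever $J=o(T/\log^4T)$, for arbitrary $m$.*

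Information about the lag profile affects the variance. The variable $\zeta_t$ is the least-squares score $z_{tm}u_t$ plus the error from sampling $z_i\beta^\top X_i$ only once per period. A preliminary estimate can remove the second component. Let $V_{LS}$ be the long-run variance of $z_{tm}u_t$, so that $\omega^2V_{LS}/T$ is the usual sandwich variance of least squares in fixed dimension.

**Corollary 1.** *Assume the conditions of Theorem 1 or Proposition 1. Let $\widetilde\beta$ be any estimator computed from the first $o(T)$ periods, and put $\Delta_T=|\Gamma^{1/2}(\widetilde\beta-\beta)|$. Apply the procedure to $y_t-\widetilde\beta^\top X_{tm}$ in the remaining periods, and add $\psi^\top\widetilde\beta$ to the result. If $\Delta_T=O_P(1)$, the coverage and length conclusions of Theorem 1 continue to hold. If $\Delta_T=o_P(1)$, part 1 holds with $V_{LS}$ in place of $V$.*

Both results are proved in Appendix B. One may take $\widetilde\beta$ to be the spline posterior mean of Zhou, Chan and Zhu (2026). If it is consistent, at any rate, the least-squares variance is recovered. If its error is merely bounded, the interval remains valid.

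## 3 Limits to Inference under Extreme Frequency Mismatch

The next theorem shows that both terms in $J+\log m$ are necessary, and that the improvement over $mJ$ comes from stationarity. Its coverage level is $0.9$, so it applies in large samples to any root-$T$ interval.

**Theorem 2.** *Let $q=m$, and let $\kappa$ exceed a constant depending only on $r$. In each case below there are a vector $\psi$ and a law $P_0$ in the model, with $\Gamma=I$ and $\omega=1$, that have the following property. Any interval with coverage at least $0.9$ throughout the model has length at least $h$ with $P_0$-probability at least $1/2$. Here $c>0$ is an absolute constant.*

1. *Under Assumption 1, for every $m\ge1$ and $J\ge2$, one may take $h=c\min\{1,\sqrt J/T\}$.*
2. *Under Assumption 1, for every $J\ge1$, if $\log m\ge6T$ and $T$ is sufficiently large, one may take $h=c\,m^{1/4}/\sqrt T$.*
3. *Under Assumption 1(b)–(c) alone, for $mJ\ge2$, one may take $h=c\min\{1,\sqrt{mJ}/T\}$.*

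*In parts 1 and 3, $\theta$ is the normalized cumulative effect of the first predictor. These two bounds hold even if the model is restricted to Gaussian laws with the eigenvalues of $\Gamma$ in $[1/2,3/2]$.*

Appendix C gives the constructions. If $(J+\log m)/T\to\infty$, parts 1 and 2 together give $h\sqrt T\to\infty$. With Theorem 1, this establishes the middle row of the table in Section 1. Proposition 1 and part 1 give the last row. The first row follows from part 3 and from Theorem 1 applied with each period stacked into one vector of length $mJ$.

Part 2 reflects a phenomenon specific to extreme mismatch. With exponentially many frequencies, some will be inactive by chance throughout the sample. The data cannot distinguish such a frequency from one that is permanently inactive, and at the latter a very large coefficient goes undetected.

The proof of part 3 also explains why the model excludes low-frequency controls. The coefficient on a single such control obeys the lower bound in part 3, even when the high-frequency predictors are white noise.

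## 4 Concluding Remarks and Future Research

Under Assumption 1, and up to logarithmic factors in $T$, root-$T$ inference on linear functionals requires one low-frequency observation per predictor plus the logarithm of the number of lags. Smoothness of the lag profile can improve precision, but validity does not depend on it.

Several questions remain. We have not determined whether the factor $\log^4T$ can be removed. The block sizes were chosen for the proof, and versions suited to short macroeconomic samples need numerical study. Assumption 1 also excludes unit roots and jump processes whose increments have kurtosis growing with $m$.

# Appendix

## A Proof of Theorem 1

Constants $C,c>0$ depend only on $(r,\kappa,\tau)$ unless stated otherwise. Put $p=r/2>2$. We use three standard facts about mixing.

- **(M1)** If $\xi,\xi'$ are centered Hilbert-space-valued variables whose σ-fields have strong mixing coefficient $\alpha$, then $|\mathbb E\langle\xi,\xi'\rangle|\le15\alpha^{1-2/s}\|\xi\|_s\|\xi'\|_s$ for $s>2$ (Dehling and Philipp, 1982, Lemma 2.2).
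- **(M2)** For a centered, stationary, geometrically strongly mixing real sequence and $2<s<p$, we have $\|\sum_{t\le n}\xi_t\|_s\le C\sqrt n\|\xi_1\|_p$. The constant depends only on $s$, $p$ and the mixing bound (Shao and Yu, 1996, Theorem 4.1).
- **(M3)** The joint law of $k$ stretches of $\{D_t\}$ at mutual distance at least $h$ is within total variation $k\beta_D(h)$ of the product of their laws. This follows from the definition by induction.

We work in whitened coordinates. Let $w_i=\Gamma^{-1/2}X_i$ and
$$G_t=\frac1m\sum_{|i|<m}\chi_i^2w_{tm+i}w_{tm+i}^\top .$$
Assumption 1(a) gives $\mathbb EG_t=I$. The matrix $G_t$ is a function of $D_{t-\tau},\dots,D_{t+1}$. Three lemmas precede the main argument, and the first is the key step.

**Lemma 1.** *Under Assumption 1, there are nonrandom symmetric matrices $U_k$ and random vectors $Y_{k,t}$, $k=1,\dots,4m$, such that*
$$G_t=\sum_kU_kY_{k,t}Y_{k,t}^\top U_k,\qquad \sum_kU_k^2\preceq C_0I,\qquad \mathbb EY_{k,t}Y_{k,t}^\top\preceq I,\qquad \mathbb E|Y_{k,t}|^2\le4J .$$
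*Here $C_0$ depends only on $(r,\kappa,\tau)$, and $Y_{k,t}$ is a linear function, the same for every $t$, of $(w_{tm+i})_{|i|<m}$.*

*Proof.* By stationarity it suffices to treat $t=0$.

*Step 1: localization in time.* Let $\mathcal H_s$ be the closed linear span of the coordinates of $x_i-\mathbb Ex_i$, $i\le s$. By (M1) and Assumption 1(c), any linear combination of the coordinates of $w_0$ has correlation at most $Ce^{-cl}$ with any element of $\mathcal H_{-lm}$. In particular, $\{x_i\}$ is purely nondeterministic.

The Wold decomposition therefore provides orthonormal white noise $\epsilon_i$, of dimension at most $J$, whose values up to date $s$ span $\mathcal H_s$. For every vector $a$,
$$a^\top w_i=\phi_*+\sum_{j\ge0}\phi_j^\top\epsilon_{i-j},\qquad \phi_*^2+\sum_j|\phi_j|^2=|a|^2,$$
with coefficients linear in $a$. Set $\phi_j=0$ for $j<0$. The correlation bound gives
$$\sum_{j\ge lm}|\phi_j|^2\le Ce^{-cl}|a|^2.\tag{A.1}$$

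*Step 2: localization in frequency.* For $\lambda_k=\pi k/m$, $k=1,\dots,2m$, define
$$W_k=\frac1{m\sqrt2}\sum_{j}\chi_je^{-\mathrm i\lambda_kj}w_j .$$
Discrete Parseval gives $\sum_kW_kW_k^*=G_0$. Substituting the Wold representation,
$$a^\top W_k=c_k\phi_*+\sum_{s\le m}e^{-\mathrm i\lambda_ks}v_k(s)^\top\epsilon_s,\qquad v_k(s)=\frac1{m\sqrt2}\sum_j\chi_{s+j}e^{-\mathrm i\lambda_kj}\phi_j,\tag{A.2}$$
where $\sum_k|c_k|^2=1$. Both $\chi$ and its first difference are supported on at most $2m$ consecutive integers. Parseval thus also gives
$$\sum_k|v_k(s)|^2=\frac1m\sum_j\chi_{s+j}^2|\phi_j|^2,\qquad \sum_k|v_k(s+1)-v_k(s)|^2=\frac1m\sum_j(\chi_{s+j+1}-\chi_{s+j})^2|\phi_j|^2 .$$

For $l\ge0$, let $\mathcal I_l=\{-lm+1,\dots,-(l-1)m\}$ and
$$N_l(v)=\sum_{s\in\mathcal I_l}|v(s)|^2+m^2\sum_{s,s+1\in\mathcal I_l}|v(s+1)-v(s)|^2 .$$
For $s\in\mathcal I_l$, only indices $j\ge(l-2)m$ contribute to the two Parseval identities. Also $\sum_s\chi_s^2=m$ and $m^2\sum_s(\chi_{s+1}-\chi_s)^2\le\pi^2m/2$. Hence (A.1) yields $\sum_kN_l(v_k)\le Ce^{-cl}|a|^2$.

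Define real positive definite matrices $\Lambda_k$ by
$$a^\top\Lambda_ka=|c_k|^2\phi_*^2+\sum_{l\ge0}(1+l)^2N_l(v_k)+\frac{|a|^2}{2m}.$$
Then $\sum_k\Lambda_k\preceq CI$, and (A.2) shows that $\mathbb E|a^\top W_k|^2\le a^\top\Lambda_ka$.

*Step 3: the trace bound.* The matrix of the form $N_l$ is $H\otimes I$, where $H$ is the identity plus $m^2$ times the Laplacian of a path on $m$ vertices. The eigenvalues of $H$ are $1+4m^2\sin^2(\pi j/(2m))\ge1+4j^2$ for $0\le j<m$. Thus $\operatorname{tr}H^{-1}\le3/2$.

Let $\widetilde\epsilon_l=(e^{-\mathrm i\lambda_ks}\epsilon_s)_{s\in\mathcal I_l}$, so that $\mathbb E\widetilde\epsilon_l\widetilde\epsilon_l^{\,*}=I$. Applying Cauchy–Schwarz to (A.2) gives, almost surely,
$$\sup_{a\neq0}\frac{|a^\top W_k|^2}{a^\top\Lambda_ka}\le1+\sum_{l\ge0}(1+l)^{-2}\,\widetilde\epsilon_l^{\,*}(H^{-1}\otimes I)\widetilde\epsilon_l .$$
The right side has expectation at most $1+\pi^2J/4\le4J$.

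Take the $4m$ vectors $Y_{\cdot,0}$ to be $\Lambda_k^{-1/2}\operatorname{Re}W_k$ and $\Lambda_k^{-1/2}\operatorname{Im}W_k$, each paired with the matrix $\Lambda_k^{1/2}$. Their squared lengths are bounded by the supremum above. The other three assertions follow from Step 2. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be i.i.d. vectors with $\Sigma=\mathbb EY_1Y_1^\top\preceq I$ and $\operatorname{tr}\Sigma\le R$. Suppose that $\|v^\top Y_1\|_4\le\kappa\|v^\top Y_1\|_2$ for all $v$. For each $\delta>0$ there is $c=c(\delta,\kappa)>0$ such that*
$$\mathbb P\Big(\frac1N\sum_tY_tY_t^\top\not\succeq\Sigma-\delta I\Big)\le2e^{R/2-cN}.$$

*Proof.* Let $Q=(4\kappa^2/\delta)^2$ and $\bar Y_t=Y_t\mathbf 1\{|Y_t|^2\le QR\}$. Write $\bar\Sigma$ and $\widehat\Sigma$ for the population and sample second-moment matrices of $\bar Y_t$. Cauchy–Schwarz and Markov's inequality give $\bar\Sigma\succeq\Sigma-(\delta/4)I$. By Hoeffding's inequality, $\operatorname{tr}(\widehat\Sigma-\bar\Sigma)/R\le\delta/4$ except with probability at most $e^{-N\delta^2/(8Q^2)}$.

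Put $\mu=\delta/(60\kappa^4)$ and
$$Z(v)=N\mu\big\{v^\top(\bar\Sigma-\widehat\Sigma)v-\tfrac12\mu\kappa^4(v^\top\Sigma v)^2\big\}.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{Z(v)}\le1$. Let $\pi_u=\mathcal N(u,I/R)$ and $s=N\mu\delta/4-R/2$. By Fubini's theorem and Markov's inequality, $\int e^Zd\pi_0\le e^s$ except with probability at most $e^{-s}$.

For a unit vector $u$, the divergence of $\pi_u$ from $\pi_0$ is $R/2$. On the preceding event, Jensen's inequality therefore gives $\int Z\,d\pi_u\le s+R/2$ for all unit $u$ simultaneously. Moreover, $\int(v^\top\Sigma v)^2d\pi_u\le(1+3^{1/4})^4<30$. On both events together,
$$u^\top(\bar\Sigma-\widehat\Sigma)u\le\operatorname{tr}(\widehat\Sigma-\bar\Sigma)/R+15\mu\kappa^4+\delta/4\le3\delta/4 .$$
The claim follows because $N^{-1}\sum_tY_tY_t^\top\succeq\widehat\Sigma$. ∎

For a block $B$, define $S(B)=n^{-1}\sum_{t\in B}G_t$, $F(B)=S(B)-I$ and $\widehat g(B)=\Gamma^{-1/2}\widehat\gamma(B)$. Let $g=\mathbb E\widehat g(B)=\Gamma^{1/2}\beta$. Bessel's inequality gives $|g|\le\kappa$.

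**Lemma 3.** *Under Assumption 1, for nonrandom unit vectors $v,v'$,*
$$\|F(B)v\|_2\le C\sqrt{J/n},\qquad \|v'^\top F(B)v\|_2+\|v^\top(\widehat g(B)-g)\|_2\le C/\sqrt n .\tag{A.3}$$
*If also $J+\log m=o(T/\log^4T)$, then $\mathbb P(S(B)\not\succeq I/2)=o(1/T)$.*

*Proof.* Lemma 1 gives $|G_tv|^2\le C_0\sum_k|Y_{k,t}|^2(Y_{k,t}^\top U_kv)^2$. Applying Assumption 1(c) to each coordinate shows that $\|Y_{k,t}\|_r^2\le4\kappa^2J$. Minkowski's inequality in $L^{r/4}$ and Hölder's inequality then yield
$$\|G_tv\|_p^2\le4C_0\kappa^4J\sum_k|U_kv|^2\le CJ .$$
Hölder's inequality also gives $\|v'^\top G_tv\|_p\le\kappa^2$ and $\|v^\top w_{tm}y_t\|_p\le\kappa^2$. Summing covariances with (M1) proves (A.3).

For the last claim, split $B$ into its $\ell$ residue classes modulo $\ell$. By (M3), the terms within each class may be treated as independent, at a total cost of $n\beta_D(\ell-\tau-1)$. Apply Lemma 2 to each class and each $k$, with $R=4J$ and $\delta=1/(2C_0)$. If all the resulting inequalities hold, then
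$$S(B)\succeq I-\delta\sum_kU_k^2\succeq I/2 .$$
The probability of failure is at most
$$8m\ell\exp(2J-c\lfloor n/\ell\rfloor)+n\beta_D(\ell-\tau-1).$$
This is $o(1/T)$, because $n/\ell\sim T/\log^4T$, $\ell\ge\log^2T$ and eventually $J\le T$. ∎

*Proof of Theorem 1.* By (M3), we may treat the data used by different blocks as independent, at a cost of $o(1)$ in total variation. Let $M_l=S(A_l)^{-1}$ if $S(A_l)\succeq I/2$, and $M_l=I$ otherwise. By Lemma 3, using $M_l$ in place of $S(A_l)^{-1}$ changes the procedure with probability $o(1)$. We analyze the modified procedure.

The matrices $M_l$ are symmetric, and $|(M_l-I)v|\le2|F(A_l)v|$. Hence, for nonrandom $v$,
$$\|M_l\|_{\rm op}\le C,\qquad \|(M_l-I)v\|_2\le C\sqrt{J/n}\,|v|.\tag{A.4}$$
The rest of the proof uses only (A.3), (A.4) and $J=o(T/\log^4T)$.

Fix one of the pairs, in either order, and call it $(I_1^\circ,I_2^\circ)$. Put $N=L+1$, $B_N=I_1^\circ$ and $b_N=b(I_1^\circ)$, so that (2) also holds for $l=N$. Let
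$$a=\Gamma^{-1/2}\psi/\omega,\qquad e_l=\Gamma^{1/2}b_l/\omega-a,\qquad F_l=F(B_l),\qquad R_l=I-M_l-M_lF_l .$$
Then $|a|=1$, $\theta=\omega a^\top g$ and $e_0=-a$. The recursion becomes $e_l=R_le_{l-1}-M_lF_la$, so
$$e_N=-R_N\cdots R_1a-\sum_{l=1}^NR_N\cdots R_{l+1}M_lF_la.\tag{A.5}$$

The matrices $M_l$ and $F_l$ are independent. By (A.3) and (A.4), there is $\varepsilon=C\sqrt{J/n}\to0$ such that
$$\max\{\|R_lv\|_2,\ \|R_l^\top v\|_2,\ \|M_lF_lv\|_2,\ \|(M_l-I)v\|_2\}\le\varepsilon|v|$$
for every nonrandom $v$. Different steps use independent blocks, so these bounds multiply under successive conditioning. In particular, $\|e_N\|_2\le C\varepsilon$, and likewise $\|e_L\|_2\le C\varepsilon$.

Now take the inner product of (A.5) with $g$. The $l$th summand becomes $v_l^\top F_la$, where $v_l=M_lR_{l+1}^\top\cdots R_N^\top g$ is independent of $F_l$. We have $\|v_l\|_2\le C\varepsilon^{N-l}$ and $\|v_N-g\|_2\le C\varepsilon$. The scalar bound in (A.3), which has no factor $J$, gives
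$$\|g^\top e_N+g^\top F_Na\|_2\le C(\varepsilon^N+\varepsilon/\sqrt n).$$
Since $e_N$ is independent of $\widehat g(I_2^\circ)$, we also have $\|e_N^\top(\widehat g(I_2^\circ)-g)\|_2\le C\varepsilon/\sqrt n$.

Both bounds are $o(T^{-1/2})$. Indeed, $\varepsilon^N\le1/T$ eventually, and $\varepsilon/\sqrt n\le C\sqrt J\log^2T/T$. Therefore, with a remainder that is $o(T^{-1/2})$ in $L^2$,
$$\frac{b(I_1^\circ)^\top\widehat\gamma(I_2^\circ)-\theta}\omega=a^\top(\widehat g(I_2^\circ)-g)-a^\top F(I_1^\circ)g+\text{remainder}.$$
Note that $\zeta_t=a^\top w_{tm}y_t-a^\top G_tg$. Averaging over the two orders of each pair gives
$$\frac{\widehat\theta_k-\theta}\omega=\bar\zeta_k+\rho_k,\qquad \bar\zeta_k=\frac1{2n}\sum_{t\in I_k\cup I_k'}\zeta_t,\qquad \max_k\|\rho_k\|_2=o(T^{-1/2}).\tag{A.6}$$

We have $\mathbb E\zeta_t=0$ and $\|\zeta_t\|_p\le C$. By (M1), $V\le C$ and the i.i.d. variables $\sqrt{2n}\,\bar\zeta_k$ have variance $V+O(1/n)$. By (M2), they have bounded moments of some order above two. Recall that $K\to\infty$ and $2nK/T\to1$. The limit law follows from Lyapunov's theorem if $V_\infty>0$, and from Chebyshev's inequality if $V_\infty=0$.

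The same moment bound shows that the sample variance of $\sqrt{2n}\,\bar\zeta_k$ is $V+o_P(1)$. The remainders in (A.6) change the sample standard deviation by at most $\{2n\sum_k\rho_k^2/(K-1)\}^{1/2}=o_P(1)$. This proves part 1.

Finally, $\psi^\top b_L=\omega^2(1+a^\top e_L)$, so $\widehat\omega/\omega\to1$ in probability. The interval thus has length $O_P(\omega/\sqrt T)$. For coverage, pass to a subsequence along which $V\to V_\infty$. If $V_\infty>0$, then $(\widehat\theta-\theta)/\widehat s$ is asymptotically standard normal. If $V_\infty=0$, then $\widehat\theta-\theta=o_P(\widehat\omega/\sqrt T)$ and coverage tends to one. ∎

## B Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The bounds (A.3) hold for every $m$, so it suffices to verify (A.4). Write $\widehat\Gamma=\widehat\Gamma(A_l)$ and $F=F(A_l)$. Let $\Pi$ project onto the eigenspaces of $\widehat\Gamma$ with eigenvalues below $\lambda$. In whitened coordinates, the inverse that is used is
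$$M=(I+F+\Psi)^{-1},\qquad \Psi=\Gamma^{-1/2}(\lambda I-\widehat\Gamma)\Pi\Gamma^{-1/2}.$$
It satisfies $\|M\|_{\rm op}\le\kappa$ and $M-I=-M(F+\Psi)$. Also $|\Psi v|\le\sqrt\lambda\,|\Pi\Gamma^{-1/2}v|$.

Iterate the identity $\Pi=\widehat\Gamma\Pi\Gamma^{-1}-\Pi(\widehat\Gamma-\Gamma)\Gamma^{-1}$. Since $\|\widehat\Gamma^j\Pi\|_{\rm op}\le\lambda^j$ and $\|\Gamma^{-j}\|_{\rm op}\le(2\lambda)^{-j}$, we obtain
$$\Pi\Gamma^{-1/2}v=-\sum_{j\ge0}\widehat\Gamma^j\Pi\,\Gamma^{1/2}F\,\Gamma^{-j-1}v .$$
The vectors $\Gamma^{-j-1}v$ are nonrandom, so (A.3) gives
$$\|\Psi v\|_2\le C\sqrt{J/n}\,|v|\sum_{j\ge0}2^{-j-1}.$$
This proves (A.4). ∎

*Proof of Corollary 1.* A gap precedes the first block, so by (M3) we may treat $\widetilde\beta$ as independent of the data used by the blocks. Condition on a value of $\widetilde\beta$ with $\Delta_T\le Q$. The new outcome has projection coefficient $\beta-\widetilde\beta$. It satisfies Assumption 1 with a constant depending only on $(\kappa,\tau,Q)$.

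Theorem 1 and Proposition 1 hold along all sequences, and hence uniformly over such values of $\widetilde\beta$. Letting $Q\to\infty$ proves the first claim.

For the new outcome, the variable in (3) differs from $z_{tm}u_t$ by at most $2\kappa^2\Delta_T$ in $L^p$. By (M1), its long-run variance is $V_{LS}+O(\Delta_T+\Delta_T^2)$. The second claim follows. ∎

## C Proof of Theorem 2

In each case we construct $P_0$ with $\theta=0$ and a mixture of laws that all have $|\theta|\ge h$. The sample distributions under $P_0$ and the mixture will be within total variation $1/4$. Under $P_0$, a valid interval then contains both $0$ and a point of modulus at least $h$ with probability at least $0.8-1/4>1/2$.

**Lemma 4.** *Let $A$ be a matrix with $\|A\|_{\rm op}^2\le5$ and $\operatorname{tr}AA^\top\le3T$. For $\gamma\in\mathbb R^d$, let $P_\gamma=\mathcal N(0,I+\Xi_\gamma)$, where*
$$\Xi_\gamma=\begin{pmatrix}0&A\otimes\gamma^\top\\A^\top\otimes\gamma&0\end{pmatrix}.$$
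*Draw $\gamma$ uniformly from $\{\pm\sqrt{\nu/d}\}^d$, with $\nu=c\min\{1,\sqrt d/T\}$. If the absolute constant $c$ is small enough, then $\|\Xi_\gamma\|_{\rm op}\le1/2$ and the mixture of the $P_\gamma$ is within total variation $1/4$ of $P_0$.*

*Proof.* The norm bound holds for $c\le1/20$. Gaussian integration gives
$$\mathbb E_0\frac{dP_\gamma}{dP_0}\frac{dP_{\gamma'}}{dP_0}=\det(I-\Xi_\gamma\Xi_{\gamma'})^{-1/2}=\det(I-\gamma^\top\gamma'AA^\top)^{-1}\le e^{6T|\gamma^\top\gamma'|}.$$
For independent draws, $\gamma^\top\gamma'=\nu S/\sqrt d$, where $S$ is a normalized sum of $d$ independent signs. The chi-square divergence of the mixture is thus at most $\mathbb Ee^{6c|S|}-1$. Since $S$ is sub-Gaussian, this tends to zero with $c$, uniformly in $d$. ∎

*Proof of part 1.* Write $x_i=(\xi_i,\eta_i^\top)^\top$ with $\eta_i\in\mathbb R^{J-1}$, and draw $\gamma$ as in Lemma 4 with $d=J-1$. Let all coordinates of the $x_i$ and all $y_t$ be jointly Gaussian with mean zero and variance one. Let them be uncorrelated except that
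$$\operatorname{Cov}(\eta_j,\xi_i)=\frac\gamma m\mathbf 1\{|i-j|<m\},\qquad \operatorname{Cov}(\eta_j,y_t)=\frac\gamma{\sqrt m}\mathbf 1\{j\text{ is in period }t\}.$$
The two arrays multiplying $\gamma$ have operator norms at most $2$ and $1$. The covariance operator therefore lies between $I/2$ and $3I/2$, and the process exists. The sequence $\{x_i\}$ is stationary, and $\{D_t\}$ is stationary and 1-dependent, so Assumption 1 holds.

Over $T$ periods, the squared entries of the two arrays sum to at most $2T$ and $T$. Lemma 4 thus applies.

Let $Z_t$ and $W_t$ be the sums of $\xi_i$ and $\eta_i$ over period $t$, divided by $\sqrt m$. Then
$$\operatorname{Cov}(W_t,Z_t)=\operatorname{Cov}(W_t,y_t)=\gamma,\qquad \operatorname{Cov}(Z_t,y_t)=0 .$$
Deviations of the predictors from their period averages are uncorrelated with $(Z_t,W_t,y_t)$. Let $\psi$ put weight $m^{-1/2}$ on each lag of the first predictor. Then $\theta$ is the coefficient on $Z_t$ in the projection of $y_t$ on $(Z_t,W_t)$, which equals $-\nu/(1-\nu)$. We may take $h=\nu$.

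*Proof of part 3.* Keep $\psi$ and $Z_t$, but let $W_t$ collect the other $d=mJ-1$ coordinates of the period's predictors in an orthonormal basis. Take the periods to be independent and Gaussian, with $\operatorname{Var}(W_t)=I$, unit variances for $Z_t$ and $y_t$, and the covariances just displayed. Lemma 4 applies with $A$ equal to two stacked copies of $I_T$, and again $\theta=-\nu/(1-\nu)$. Reading $Z_t$ instead as a low-frequency control, and $W_t$ as $mJ$ white-noise lags, proves the remark at the end of Section 3.

*Proof of part 2.* It suffices to treat $J=1$, since independent Gaussian white-noise predictors can be appended. Put $M=\lfloor m^{1/4}\rfloor$ and $N=2M+1\le m$. Let $f_j$, $|j|\le M$, be the real orthonormal Fourier basis on $\{0,\dots,N-1\}$, with $f_{\pm k}$ of frequency $2\pi k/N$.

For each $k=0,\dots,M$, mark every date independently with probability $1/m$. Let $\sigma_{k,s}$ indicate that one of the dates $s-m+1,\dots,s$ carries a mark of type $k$. Then $\bar p=\mathbb E\sigma_{k,s}\ge1/2$. With independent standard normal variables $\xi_{j,s}$, define
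$$x_i=(N\bar p)^{-1/2}\sum_{|j|\le M}\sum_{l=0}^{N-1}f_j(l)\,\sigma_{|j|,i-l}\,\xi_{j,i-l}.$$
Completeness of the basis makes $\{x_i\}$ white noise with unit variance. Let $P_0$ be this law, with $y_t$ i.i.d. standard normal and independent of the predictors. For $k=1,\dots,M$, let $Q_k$ be the same law with all marks of type $k$ removed.

Under each of these laws, $\{x_i\}$ is stationary and $\{D_t\}$ is 2-dependent. The spectral density is a nonzero trigonometric polynomial, so $\Gamma$ is nonsingular. Given the marks, any linear combination of the $x_i$ is Gaussian with variance at most twice its unconditional variance. Hence Assumption 1 holds.

The sample depends only on the marks at $(T+2)m$ dates. Let $\Omega_k$ be the event that none of these marks has type $k$. Under $P_0$ these events are independent, with common probability $\pi_0\ge4^{-T-2}$. The sample law under $Q_k$ is its law under $P_0$ conditional on $\Omega_k$. The chi-square divergence of $M^{-1}\sum_kQ_k$ from $P_0$ is therefore at most
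$$\operatorname{Var}\Big(\frac1{M\pi_0}\sum_{k=1}^M\mathbf 1_{\Omega_k}\Big)\le\frac1{M\pi_0}.$$
This tends to zero when $\log m\ge6T$, because $e^{3/2}>4$.

Let $\psi$ be the unit vector with equal weights on the lags $0,N,2N,\dots$. Under $P_0$ we have $\omega=1$. To bound $\omega$ under $Q_k$, let $v$ have zero intercept and lag weights $v_l=\cos(2\pi kl/N)$, $0\le l<m$. Then $\psi^\top v\ge\sqrt{m/N}$.

Any $N$ consecutive values of this sinusoid are orthogonal to every $f_j$ with $|j|\ne k$. Under $Q_k$, only innovations whose filters straddle an end of the window contribute to $v^\top X_0$. There are at most $2N$ such dates, and by Bessel's inequality each contributes variance at most one. Consequently,
$$\omega^2\ge\frac{(\psi^\top v)^2}{v^\top\Gamma v}\ge\frac m{2N^2}\ge\frac{\sqrt m}{18}\qquad\text{under }Q_k.$$

Finally, obtain $P_k$ from $Q_k$ by changing the outcome as in (1). Assumption 1 still holds, the sample law moves by at most $1/8$ in total variation, and $\theta\ge m^{1/4}/(17\sqrt T)$ under $P_k$. For large $T$, the mixture $M^{-1}\sum_kP_k$ is within $1/4$ of $P_0$, as required. ∎
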